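# The k-Nearest-Neighbor Rule for Gaussian Classes with a Common Covariance: A Dimension-Free Error Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two Gaussian classes with a common covariance $\Sigma$, in $\mathbb R^d$ or in a Hilbert space, with Mahalanobis distance and prior odds bounded away from zero and infinity. The $k$-nearest-neighbor rule is shown to have nearly the error probability of the linear discriminant in which $\Sigma$ is replaced by $\Sigma+\lambda I$ and noise of variance $1/k$ is added to the score. The ridge $\lambda$ solves an explicit equation in $n/k$ and the eigenvalues of $\Sigma$. The bound is non-asymptotic, its constants depend neither on the dimension nor on $\Sigma$, and it is small when $k$ and an effective dimension are large. Outside a mirror symmetric case, we obtain the exact asymptotics of the excess error probability for every such problem of infinite dimension, as $k\to\infty$ and $k/n\to0$. With the same exception, we find its exact order for small $k/n$ in every fixed dimension $d\ge2$, including logarithmic factors for $d\le4$. The corresponding formula for the $L_2$ error is proved for arbitrary Gaussian location mixtures whose centers are bounded in the Mahalanobis norm.

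**Keywords:** rate of convergence, k-nearest-neighbor rule, Gaussian discrimination, high dimension, functional data

## 1. Introduction

Let $\mathbb H$ be $\mathbb R^d$ or a separable Hilbert space, in which case we write $d=\infty$. Consider a feature vector $X$ with distribution $\mu$ on $\mathbb H$ and a label $Y\in\{-1,1\}$. Write
$$D(x)=\mathbb E\{Y\mid X=x\},\qquad L(g)=\mathbb P\{g(X)\ne Y\},\qquad L^*=L(\operatorname{sign}D),$$
where $\operatorname{sign}0=-1$. Every decision function $g$ satisfies
$$L(g)-L^*=\mathbb E\{|D(X)|\,\mathbb I_{\{g(X)\ne\operatorname{sign}D(X)\}}\}.\tag{1}$$
Given $n$ independent copies of $(X,Y)$ and $1\le k<n$, let $D_{n,k}(x)$ be the average label of the $k$ sample points closest to $x$. The $k$-nearest-neighbor ($k$-NN) rule is $g_{n,k}=\operatorname{sign}D_{n,k}$. The closed ball with center $x$ and radius $r$ is denoted by $S_{x,r}$.

Let $\Sigma$ be a covariance operator of finite trace, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and an orthonormal basis of eigenvectors $e_j$. For $x\in\mathbb H$, let $\tilde x$ be the sequence of standardized coordinates $\tilde x_j=\langle x,e_j\rangle/\sqrt{\sigma_j}$. We write $|\cdot|$ for the $\ell_2$ norm of a sequence.

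- The *Gaussian model* is $X=Ym+Z$, where $Z\sim N(0,\Sigma)$ is independent of $Y$ and $\pi_\pm=\mathbb P\{Y=\pm1\}>0$. We put
$$a=\tilde m,\qquad \Delta=|a|,\qquad \gamma=\tfrac12\log(\pi_+/\pi_-),$$
and assume $0<\Delta<\infty$. Then $D=\tanh h$ with $h(x)=\gamma+\sum_ja_j\tilde x_j$.
- The model is *mirror symmetric* if $\gamma=0$ and $m$ is an eigenvector of $\Sigma$.

Fix and Hodges (1952) already tested the $k$-NN rule on normal populations. Our aim is to determine its error probability in this model.

The general theory does not settle the question. For Lipschitz continuous $D$, margin exponent $\alpha$, and a density bounded from below on a regular support, the minimax order of the excess error is $n^{-(1+\alpha)/(d+2)}$, and the $k$-NN rule attains it (Audibert and Tsybakov 2007; Gadat, Klein and Marteau 2016). Döring, Györfi and Walk (2018) pointed out that such assumptions exclude Gaussian classes. They proved the same order for unbounded $X$ under either of two conditions, the first of which goes back to Chaudhuri and Dasgupta (2014).

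- The *modified Lipschitz condition* reads, when spheres have probability zero,
$$|D(x)-D(z)|\le C\mu(S_{x,\|x-z\|})^{1/d}.$$
- The *local Lipschitz condition*, used together with a mild assumption on the density $f$ of $X$, reads
$$|D(x)-D(z)|\le Cf(x)^{1/d}\|x-z\|.$$

However, the Gaussian model violates both conditions whenever $2\le d<\infty$. Indeed, let $x$ tend to infinity along the hyperplane $\{h=0\}$, and take $z=x+m$. Both right-hand sides tend to zero, while $D(z)-D(x)=\tanh\Delta^2$.

The closest result on the actual rate is due to Cannings, Berrett and Samworth (2020), who extended Samworth (2012) to unbounded features. Under smoothness and tail conditions that admit Gaussian densities, they obtained an expansion $B_1/k+B_2(k/n)^{4/d}$ for fixed $d\ge5$. For $d\le4$ and light tails, they bounded the second term by $(k/n)^{1-\epsilon}$ for every $\epsilon>0$. Zhao and Lai (2021) gave worst-case rates over classes defined by a tail exponent. In all these results the constants depend on the dimension.

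Less is known when the dimension is large. Hall, Marron and Neeman (2005) let $d\to\infty$ with $n$ fixed. Biroli and Mézard (2024) analyzed kernel density estimates with $\log n$ proportional to $d$. For certain Gaussian processes, Baíllo, Cuevas and Cuesta-Albertos (2011) proved consistency of the $k$-NN rule. Gadat, Gerchinovitz and Marteau (2020) proved a logarithmic worst-case lower bound in a functional model, for a $k$-NN rule applied after projection with a prescribed $k$.

We give one explicit formula for the error probability, with a bound on its accuracy whose constants are free of $d$ and $\Sigma$ (Theorem 1). It shows that the $k$-NN rule imitates ridge-regularized discriminant analysis (compare Friedman 1989), and it identifies the amount of regularization. The formula yields limiting errors in growing dimension and exact rates, with constants, in infinite dimension (Corollary 4). In low dimension the tails dominate, and a separate argument gives the exact order (Theorem 5). Theorem 6 treats regression for a nonparametric family of Gaussian mixtures.

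We use the saddlepoint method (Daniels 1954). Its application to the probability of a ball with a random center is familiar from lossy coding and quantization; see Dembo and Kontoyiannis (2002) and Dereich (2003). Here we need the ratio of two such probabilities, uniformly in $\Sigma$, with an error smaller than the bias of the rule.

## 2. Error Probability of the k-NN Classifier for Gaussian Classes

Put $\theta_j=\sigma_j/(\sigma_j+\lambda)$, and define $\lambda>0$ by
$$\frac12\sum_j\Big(\log\frac1{1-\theta_j}-\theta_j+\theta_j^2\Big)=\log\frac nk.\tag{2}$$
The left-hand side decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ increases, so the solution is unique. The *effective dimension* and the *squared bias* are
$$v=\sum_j\theta_j^2,\qquad b=\sum_ja_j^2(1-\theta_j)^2.$$
In fixed dimension and for small $k/n$, one has $\lambda\asymp(k/n)^{2/d}$ and $b\asymp(k/n)^{4/d}$.

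The ridge discriminant has the score
$$h_\lambda(x)=\gamma+\langle(\Sigma+\lambda I)^{-1}m,x\rangle=\gamma+\sum_ja_j\theta_j\tilde x_j.$$
If independent $N(0,1/k)$ noise is added to this score, its sign has error probability
$$\mathcal L_{n,k}=\sum_\pm\pi_\pm\,\Phi\left(-\frac{\sum_ja_j^2\theta_j\pm\gamma}{\sqrt{\sum_ja_j^2\theta_j^2+1/k}}\right).\tag{3}$$
Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density.

**Theorem 1** *In the Gaussian model with $1\le d\le\infty$, assume $1/K\le\Delta\le K$ and $|\gamma|\le K$. There are constants $c,C>0$, depending only on $K$, such that for all $1\le k<n$,*
$$\big|\mathbb E\{L(g_{n,k})\}-\mathcal L_{n,k}\big|\le C\big(v^{-1/3}+k^{-1/2}\big)\Big(b+\frac1k\Big)+C\varepsilon,$$
*where*
$$\varepsilon=\min\big\{e^{-cv},\ (1+\sigma_1/\lambda)^C(k/n)^c\big\}.\tag{4}$$

In particular, (3) is accurate to within $C(v^{-1/3}+k^{-1/2})$ for every covariance. The factor $b+1/k$ allows the theorem to determine the excess error even when that error tends to zero. The theorem gives no asymptotic information when $v$ stays bounded, as happens for fixed $d$ or for $k$ proportional to $n$.

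Theorem 1 rests on two lemmas, one for the estimation error and one for the approximation error. Both hold in a larger model.

- The *mixture model* is $X=M+Z$, where $Z\sim N(0,\Sigma)$ is independent of $(M,Y)$. The distribution of $(M,Y)$ is arbitrary, subject to $|\tilde M|\le K$ almost surely.

Define the ball average and the Gaussian kernel average of the label by
$$\overline D(x,r)=\mathbb E\{Y\mid X\in S_{x,r}\},\qquad D_\lambda(x)=\frac{\mathbb E\{Ye^{-\|x-X\|^2/(2\lambda)}\}}{\mathbb E\{e^{-\|x-X\|^2/(2\lambda)}\}}.$$
For $d<\infty$, $D_\lambda$ is the regression function of the same model with noise covariance $\Sigma+\lambda I$. In the Gaussian model, $D_\lambda=\tanh h_\lambda$.

A *query* is a random point $X'$ independent of the sample. Let $R$ be its distance to its $(k+1)$-st nearest neighbor, and put $U=\mu(S_{X',R})$ and $p=k/n$. The first lemma collects essentially standard facts.

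**Lemma 2** *In the mixture model, the following hold for every query.*

*(a) $U$ is independent of $X'$, and $\mathbb E\{U/p\}\le2$, $\mathbb E\{(U/p)^2\}\le6$, $\mathbb E\{p/U\}=1$.*

*(b) Given $(X',R)$, the estimate $D_{n,k}(X')$ is distributed as the average of $k$ independent signs with mean $\overline D(X',R)$. The decision $g_{n,k}(X')$ is distributed as*
$$\operatorname{sign}\big(\overline D(X',R)-\tanh W\big),$$
*where $W$ is an independent variable whose law depends only on $k$.*

*(c) The density $f_k$ of $\sqrt k\,W$ satisfies, with absolute constants,*
$$c\,\mathbb I_{\{|y|\le2\}}\le f_k(y)\le Ce^{-|y|},\qquad |f_k(y)-\phi(y)|\le Ck^{-1/2}(1+y^4)e^{-|y|}.$$

The second lemma is the main step. We need it also for a query conditioned to lie near the decision boundary. Call a query *$K'$-regular* if $\tilde X'=G+\zeta$, where $G$ is a sequence of independent standard normal variables and $\mathbb E\{e^{|\zeta|^2/K'}\}\le2$. The vector $\zeta$ may depend on $G$. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

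**Lemma 3** *In the mixture model put $\rho^2=\mathbb E\{\sum_j\theta_j^2(1-\theta_j)^2\tilde M_j^2\}$. For each $K'$ there is a measurable set $\mathcal G\subset\mathbb H\times(0,\infty)$ such that every $K'$-regular query satisfies*
$$\mathbb P\{(X',R)\notin\mathcal G\}\le C\varepsilon,\qquad \big\|\big(\overline D(X',R)-D_\lambda(X')\big)\mathbb I_{\{(X',R)\in\mathcal G\}}\big\|_6\le\frac{C\rho}{\sqrt v}.$$
*The constants here and in (4) depend only on $K$ and $K'$.*

All proofs are given in Section 4. We turn to the consequences of Theorem 1.

**Corollary 4** *Fix a Gaussian model with $d=\infty$ that is not mirror symmetric. Put $\kappa=\Delta^{-2}\sum_ja_j^2(1-\theta_j)$. If $k\to\infty$ and $k/n\to0$, then*
$$\mathbb E\{L(g_{n,k})\}-L^*\sim\frac{\pi_+\,\phi(\Delta+\gamma/\Delta)}{\Delta}\Big(b+(\gamma^2-\Delta^2)\kappa^2+\frac1k\Big).$$

No condition on the decay of the eigenvalues is needed beyond finite trace.

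As an example, consider Brownian motion with drift, $X(s)=Y\Delta s+B(s)$ in $L_2[0,1]$, with equal priors. Here $\sigma_j=((j-\frac12)\pi)^{-2}$ and $a_j^2=2\Delta^2\sigma_j$. As $\lambda\to0$, Riemann sums give
$$\sum_j\log\frac1{1-\theta_j}\sim\frac1{\sqrt\lambda},\qquad \sum_j\theta_j\sim\frac1{2\sqrt\lambda},\qquad \sum_j\theta_j(1-\theta_j)\sim\frac1{4\sqrt\lambda}.$$
Hence $\log(n/k)\sim3/(8\sqrt\lambda)$, $b\sim\Delta^2\sqrt\lambda/2$ and $\kappa^2=O(\lambda)$. Therefore
$$\mathbb E\{L(g_{n,k})\}-L^*\sim\frac{3\Delta\phi(\Delta)}{32\log(n/k)}+\frac{\phi(\Delta)}{2\Delta k}.$$

As a second example, let $\Sigma=I_d$, keep $\Delta$ and $\gamma$ fixed, and let $d$, $k$ and $n/k$ tend to infinity at any relative speeds. All $\theta_j$ equal a number $\theta$ with $\theta^2\asymp\min\{1,\log(n/k)/d\}$. Thus $v\to\infty$, and Theorem 1 gives
$$\mathbb E\{L(g_{n,k})\}=\sum_\pm\pi_\pm\Phi\Big(-\frac{\theta\Delta^2\pm\gamma}{\sqrt{\theta^2\Delta^2+1/k}}\Big)+o(1).$$
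For equal priors this tends to $L^*$ if and only if $k\log(n/k)/d\to\infty$, so slightly more than linearly many observations suffice. For unequal priors it tends to $L^*$ if and only if $\theta\to1$. This means $\log(n/k)/d\to\infty$, so more than exponentially many observations are required.

In fixed dimension the exact order is as follows.

**Theorem 5** *Fix a Gaussian model with $2\le d<\infty$ that is not mirror symmetric. Put $\iota=0$ if $m$ is an eigenvector of $\Sigma$, and $\iota=1$ otherwise. There is $p_0>0$ such that, uniformly for $p=k/n\le p_0$,*
$$\mathbb E\{L(g_{n,k})\}-L^*\asymp\frac1k+A_d(p),$$
*where*
$$A_d(p)=\begin{cases}p\,(\log(1/p))^{d-7/2+\iota},&d=2,3,\\ p\,(\log(1/p))^{3/2+\iota},&d=4,\\ p^{4/d},&d\ge5.\end{cases}$$
*The constants may depend on the model.*

For $\iota=1$, the best choice of $k\le p_0n$ gives the orders
$$n^{-1/2}(\log n)^{-1/4},\qquad n^{-1/2}(\log n)^{1/4},\qquad n^{-1/2}(\log n)^{5/4}$$
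in dimensions $2$, $3$ and $4$, respectively. For $d\ge5$ it gives $n^{-4/(d+4)}$. That order is known from Cannings, Berrett and Samworth (2020) and is included for completeness.

The Gaussian model has margin exponent $\alpha=1$. Thus, in the models of Theorem 5, the order $n^{-2/(d+2)}$ of Döring, Györfi and Walk (2018) is achieved although their conditions fail, and a suitable $k$ always improves on it.

## 3. The $L_2$ Error of the k-NN Regression Estimator for Gaussian Mixtures

For regression, the formula extends to the whole mixture model. In this model the decision boundary need not be linear, and each class may have infinitely many components.

**Theorem 6** *In the mixture model with $1\le d\le\infty$, put $b=\mathbb E\{\sum_j(1-\theta_j)^2\tilde M_j^2\}$. For all $1\le k<n$,*
$$\mathbb E\{(D_{n,k}(X)-D_\lambda(X))^2\}\le\frac1k+\frac Cv,$$
*and*
$$\Big|\mathbb E\{(D_{n,k}(X)-D(X))^2\}-\int\Big((D_\lambda-D)^2+\frac{1-D_\lambda^2}k\Big)d\mu\Big|\le\frac C{\sqrt v}\Big(b+\frac1k\Big)+C\varepsilon.$$
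*The constants here and in (4) depend only on $K$.*

Thus, when $k$ and $v$ are large, the $k$-NN estimate learns the regression function of a noisier problem. By (2), the amount of extra noise is the same for every distribution of $(M,Y)$ in the model.

## 4. Proofs

The constants $c,C$ may change from line to line. We write $\mathbb E\{V;\mathcal A\}$ for $\mathbb E\{V\mathbb I_{\mathcal A}\}$.

**Proof of Lemma 2.** Condition on $X'=x$. The variable $\|X-x\|$ has no atoms, so $U$ has the beta distribution with parameters $k+1$ and $n-k$. This gives (a). Given $R$, the $k$ nearest sample pairs, taken in random order, are independent and have the law of $(X,Y)$ conditioned on $X\in S_{x,R}$. For these facts see Biau and Devroye (2015, Section 1.2) and Chaudhuri and Dasgupta (2014).

Generate the $k$ labels by comparing independent uniform variables with $(1+\overline D(x,R))/2$. Their sum is positive exactly when the $i$-th smallest uniform variable $U_{(i)}$ lies below this level, where $i=\lfloor k/2\rfloor+1$. Hence (b) holds with $\tanh W=2U_{(i)}-1$.

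A change of variables shows that $f_k$ is proportional to
$$q_k(y)=e^{(2i-k-1)y/\sqrt k}\cosh(y/\sqrt k)^{-k-1},$$
where $2i-k-1\in\{0,1\}$. Since $(\log\cosh y)/y^2$ decreases in $|y|$,
$$q_k(y)\le2\cosh(y/\sqrt k)^{-k}\le2/\cosh y.$$
Taylor's formula gives $|\log q_k(y)+y^2/2|\le C(1+y^4)/\sqrt k$. Part (c) follows from $|e^x-e^y|\le|x-y|\max\{e^x,e^y\}$ and normalization. ■

**Proof of Lemma 3.** Put $t=1/\lambda$ and $\theta_j(z)=\sigma_jz/(1+\sigma_jz)$, so that $\theta_j=\theta_j(t)$. For $s>0$, let $I(s)$ be the left-hand side of (2) with $\theta_j(s)$ in place of $\theta_j$, and let $v(s)=\sum_j\theta_j(s)^2$. The identity $s\theta_j'(s)=\theta_j(s)(1-\theta_j(s))$ and the power series of the logarithm give
$$0\le sv'(s)\le2v(s),\qquad sI'(s)\le\tfrac32v(s),\qquad I(s)\le v(s)\big(1+\log(1+\sigma_1s)\big).\tag{5}$$

Let $v_0\ge16$ be a constant, to be chosen in Step 2. If $v\le2v_0$, the last inequality shows that $\varepsilon$ is bounded from below once the exponent $C$ in (4) is large enough. Then $\mathcal G=\emptyset$ works. We therefore assume $v>2v_0$, and define $t_0<t$ by $v(t_0)=v_0$.

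*Step 1: the probability of a ball.* Fix $x\in\mathbb H$ and write $\xi=\tilde x$. In this proof $a$ denotes any sequence with $|a|\le K$. Put
$$F_a(u)=\mathbb P\{\|x-\Sigma^{1/2}a-Z\|^2\le2u\}.$$
For $\Re z>0$, the Laplace transform of this distribution is
$$\Psi_a(z)=\prod_j(1+\sigma_jz)^{-1/2}\exp\big(-\tfrac12\theta_j(z)(\xi_j-a_j)^2\big).$$
Thus $\Psi_a=\Psi_0e^{H_a}$, where
$$H_a(z)=\sum_j\theta_j(z)\big(a_j\xi_j-a_j^2/2\big)$$
is analytic on $\mathbb C\setminus(-\infty,0]$.

Gaussian measures are log-concave (Borell 1974), and the squared norm is convex. Hence $F_a$ is log-concave, and for each $s>0$,
$$y\mapsto F_a(y/s)e^{-y}/\Psi_a(s)\tag{6}$$
is a continuous log-concave probability density. Its Laplace transform at $w$ is $\Psi_a(s(1+w))/((1+w)\Psi_a(s))$. Its mean is therefore $1-s(\log\Psi_a)'(s)$, and its variance is $1+V_a(s)$, where
$$V_a(s)=\sum_j\theta_j(s)^2\big(\tfrac12+(1-\theta_j(s))(\xi_j-a_j)^2\big).$$

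The function $1/s-(\log\Psi_a)'(s)$ decreases from $\infty$ to $0$. Let $\tau_a(u)$ be the point where it equals $u$. For $s=\tau_a(u)$, the mean of (6) is $su$.

A log-concave density on $\mathbb R$ with variance one is at most $1$ everywhere and at least $1/8$ at its mean (Lovász and Vempala 2007, Lemma 5.5). Consequently,
$$F_a(u)\le\frac{\Psi_a(s)e^{su}}{\sqrt{1+V_a(s)}}\ \text{ for all }s>0,\qquad F_a(u)\ge\frac{\Psi_a(s)e^{su}}{8\sqrt{1+V_a(s)}}\ \text{ for }s=\tau_a(u).\tag{7}$$

We draw two conclusions. First, $1+V_a$ and $1+V_0$ agree up to a factor depending only on $K$. Applying (7) to both $F_a$ and $F_0$, once at $\tau_0(u)$ and once at $\tau_a(u)$, gives
$$|\log(F_a(u)/F_0(u))|\le C+H_a^*\quad\text{for all }u>0,\tag{8}$$
where $H_a^*=\sup_{s>0}|H_a(s)|$. Since $\theta_j(s)$ is nonincreasing in $j$, summation by parts yields
$$H_a^*\le K^2/2+\sup_i\Big|\sum_{j\le i}a_j\xi_j\Big|.\tag{9}$$

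Second, define
$$\begin{aligned}J(s)&=-\log\Psi_0(s)+s(\log\Psi_0)'(s)+\tfrac12\log(1+V_0(s))\\&=I(s)+\tfrac12\sum_j\theta_j(s)^2(\xi_j^2-1)+\tfrac12\log(1+V_0(s)).\end{aligned}$$
By (7),
$$|\log F_0(u)+J(\tau_0(u))|\le2.\tag{10}$$
Termwise differentiation gives $sV_0'(s)\ge-V_0(s)$, and so
$$sJ'(s)\ge V_0(s)-\frac{V_0(s)}{2(1+V_0(s))}\ge\frac{v(s)}4.\tag{11}$$

*Step 2: the location of the saddlepoint.* Now take $x=X'$, and put
$$u=R^2/2,\qquad \tau=\tau_0(u),\qquad N=|\log(\tau/t)|.$$
Let $\mathcal G$ be the set of pairs $(x,r)$ with $\tau_0(r^2/2)\ge t_0$. We use the same symbol for the event $\{\tau\ge t_0\}$. Let $\nu$ be the law of $\tilde M$, so that $U=\int F_a(u)\nu(da)$.

By regularity and Lévy's maximal inequality, every deterministic sequence $\alpha\in\ell_2$ satisfies
$$\mathbb P\Big\{\sup_i\Big|\sum_{j\le i}\alpha_j\xi_j\Big|>y|\alpha|\Big\}\le Ce^{-cy^2},\qquad y>0.\tag{12}$$
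Together with (9), this shows that $\mathbb E\{e^{H_a^*}\}\le C$.

Put $Q=\sum_j\theta_j^2(\xi_j^2-1)$. Substituting $\xi=G+\zeta$, we get for $\eta>0$
$$\eta|Q|\le\eta\Big|\sum_j\theta_j^2(G_j^2-1)\Big|+6K'\eta^2\sum_j\theta_j^4G_j^2+\Big(\eta+\frac1{6K'}\Big)|\zeta|^2.$$
Hölder's inequality and the moment generating function of $G_j^2$ show that $\mathbb E\{e^{\eta|Q|}\}\le Ce^{C\eta^2v}$ for all $\eta$ below a positive constant.

We have $I(t)=\log(1/p)$ and $V_0(t)\le\frac32v+|Q|$. Also, (8) and Jensen's inequality give
$$|\log(U/F_0(u))|\le C+\log\int e^{H_a^*}\nu(da).$$
Combining these facts with (10) and (11), we obtain
$$\Big|\int_t^\tau v(s)\frac{ds}s\Big|\le4|J(\tau)-J(t)|\le\Xi,\tag{13}$$
where, with a constant $C\ge1$,
$$\Xi=C\Big(\sqrt v+|Q|+|\log(U/p)|+\log\int e^{H_a^*}\nu(da)\Big).$$

Lemma 2(a) and Hölder's inequality give $\mathbb E\{e^{\eta\Xi}\}\le Ce^{C\eta^2v}$ for $0<\eta\le\eta_0$. Take first $\eta=\eta_0/\sqrt v$, and then $\eta$ equal to a small constant. This yields
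$$\|\Xi\|_q\le C_q\sqrt v,\qquad \mathbb P\{\Xi\ge y\}\le Ce^{-c_1y}\ \text{ for }y\ge v/4.\tag{14}$$
These constants do not depend on $v_0$. We choose $v_0=\max\{16,288/c_1\}$.

If $\tau<t_0$, then (13) and (5) imply
$$\Xi\ge\int_{t_0}^tv(s)\frac{ds}s\ge\max\Big\{\frac v4,\ \frac23\Big(\log\frac nk-v_0\big(1+\log(1+\sigma_1t)\big)\Big)\Big\}.$$
By (14), $\mathbb P\{\tau<t_0\}\le C\varepsilon$. This is the first assertion.

Since $v(te^w)\ge e^{-2|w|}v$ for real $w$, (13) also gives
$$\min\{N,1\}\le3\Xi/v.\tag{15}$$
On $\mathcal G$ we have $v(s)\ge v_0$ between $t$ and $\tau$, and hence $N\le\Xi/v_0$. By (14), (15) and the choice of $v_0$,
$$\mathbb E\{e^{144N};\mathcal G\}\le e^{144}+\mathbb E\{e^{c_1\Xi/2};\Xi\ge v/4\}\le C.\tag{16}$$

*Step 3: comparison of the ball with the kernel.* Put $\nu_\pm(\cdot)=\mathbb P\{\tilde M\in\cdot\,,Y=\pm1\}$ and
$$F_\pm=\int F_a(u)\nu_\pm(da),\qquad T_\pm(z)=\int e^{H_a(z)}\nu_\pm(da).$$
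Then $\overline D=(F_+-F_-)/(F_++F_-)$, and $D_\lambda$ is the same expression in $T_\pm(t)$. Therefore
$$|\overline D-D_\lambda|\le\frac2{T_+(t)+T_-(t)}\sum_\pm\Big|\frac{F_\pm}{F_0(u)}-T_\pm(t)\Big|.\tag{17}$$
By Jensen's inequality the factor before the sum is at most $2\int e^{-H_a(t)}\nu(da)$. By (12), it has bounded moments of every order.

For real $y$ we have $\Re\theta_j(\tau(1+iy))\ge\theta_j(\tau)$. Moreover, $1+\theta^2y^2\ge(1+y^2)^{\theta^2}$ for $0\le\theta\le1$. Hence
$$|\Psi_a(\tau(1+iy))|\le\Psi_a(\tau)(1+y^2)^{-v(\tau)/4}.$$
Fourier inversion therefore applies to (6) and gives
$$F_a(u)=\frac1{2\pi}\int_{-\infty}^\infty\Psi_a(\tau(1+iy))\,e^{\tau u(1+iy)}\frac{dy}{1+iy}.$$
Integrate this with respect to $\nu_\pm$, subtract $T_\pm(t)F_0(u)$, and use the lower bound in (7). We get
$$\Big|\frac{F_\pm}{F_0(u)}-T_\pm(t)\Big|\le C\sqrt{1+V_0(\tau)}\int\frac{|T_\pm(\tau(1+iy))-T_\pm(t)|}{(1+y^2)^{v(\tau)/4}}\,dy.\tag{18}$$

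Since $\tau$ is random, we need a bound on the numerator that holds for all arguments at once. Let $z=te^w$ with $|\Im w|\le3\pi/4$. Then $|1+\sigma_jz|\ge c(1+\sigma_j|z|)$, so that
$$|\theta_j(z)|\le C,\qquad |z\theta_j'(z)|\le Ce^{|\Re w|}\theta_j(1-\theta_j).$$
Put
$$\dot T_\pm(w)=\frac d{dw}T_\pm(te^w)=\int zH_a'(z)e^{H_a(z)}\nu_\pm(da).$$
From (12) and the inequalities of Hölder and Minkowski, $\|\dot T_\pm(w)\|_q\le C_q\rho\,e^{|\Re w|}$. Thus the area integral
$$B=\sum_\pm\iint_{|\Im w|\le3\pi/4}|\dot T_\pm(w)|e^{-2|\Re w|}\,dA(w)$$
satisfies $\|B\|_q\le C_q\rho$.

The mean value property on discs of radius $\pi/4$ gives $|\dot T_\pm(w)|\le CBe^{2|\Re w|}$ for all $|\Im w|\le\pi/2$. Integration along the segment from $0$ to $\log(\tau/t)+\log(1+iy)$ now yields
$$|T_\pm(\tau(1+iy))-T_\pm(t)|\le CBe^{2N}(N+|y|)(1+y^2).$$

On $\mathcal G$ we have $v(\tau)\ge16$, and so
$$\int(N+|y|)(1+y^2)^{1-v(\tau)/4}dy\le C\Big(\frac N{\sqrt{v(\tau)}}+\frac1{v(\tau)}\Big).$$
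Also $v(\tau)\ge e^{-2N}v$ and $V_0(\tau)\le e^{2N}(\frac32v+|Q|)$. Hence, on $\mathcal G$, the right-hand side of (18) is at most
$$CBe^{5N}\Big(1+\frac{|Q|}v\Big)^{1/2}\Big(N+\frac1{\sqrt v}\Big)\le\frac C{\sqrt v}\,B\,e^{6N}\Big(\frac\Xi{\sqrt v}\Big)^2,$$
where we used $N\le3e^N\Xi/v$, a consequence of (15).

Insert this in (17), and apply Hölder's inequality with four factors in $L_{24}$. By (14) and (16), the second assertion follows. ■

**Proof of Theorem 1.** By (5), the assertion is trivial for $v<1$, so let $v\ge1$. Abbreviate $h=h(X)$ and $h_\lambda=h_\lambda(X)$, and put
$$\beta=h-h_\lambda=\sum_ja_j(1-\theta_j)\tilde X_j,\qquad \omega^2=b+1/k.$$

Given $h=s$, the sequence $\tilde X$ is distributed as $G+(s-\gamma-\langle a,G\rangle)a/\Delta^2$. Thus $X$ is $K'$-regular both unconditionally and conditionally on $h=s$ for each $|s|\le1$, with $K'$ depending only on $K$. We call these the *relevant laws*.

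Suppose that, under every relevant law, a variable $\Omega\ge0$ satisfies $\|\Omega\|_6\le\omega'$ and an event $\mathcal A$ has probability at most $\alpha$. The density of $h$ is bounded and $|D(X)|\le\min\{|h|,1\}$. The inequalities of Cauchy–Schwarz and Markov therefore give
$$\begin{aligned}\mathbb E\{|D(X)|;\,|h|\le\Omega,\,\mathcal A\}&\le C\sqrt\alpha\Big(\int_0^1s\min\{1,(\omega'/s)^3\}\,ds+\min\{1,\omega'^3\}\Big)\\&\le C\sqrt\alpha\,\omega'^2.\end{aligned}\tag{19}$$

By Lemma 2(b), we may replace $g_{n,k}(X)$ by $\operatorname{sign}(\overline D(X,R)-\tanh W)$. We compare this decision with $\operatorname{sign}(h_\lambda-W)$. Their error probabilities differ by at most the expectation of $|D(X)|$ over the event that they disagree.

Put $e=\cosh^2(2)\,|\overline D(X,R)-D_\lambda(X)|\,\mathbb I_{\mathcal G}$. Lemma 3 gives $\|e\|_6\le C\rho/\sqrt v$ under every relevant law, and $\rho\le\sqrt b$. Disagreement implies
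$$|\tanh h_\lambda-\tanh W|\le|\overline D-D_\lambda|.$$
It can therefore occur only on
$$\mathcal G^c\cup\{|W|>1\}\cup\{e\ge1\}\cup\{|h_\lambda-W|\le e\}.$$
The first three events have total probability at most $C(\varepsilon+k^{-3/2}+b/v)$. We split the fourth at $e=\eta$, where $\eta=\rho v^{-1/3}$.

For the part with $e>\eta$, apply (19) with $\Omega=e+|\beta|+|W|$ and $\mathcal A=\{e>\eta\}$. By (12), Lemma 2(c) and Markov's inequality, we may take $\omega'=C\omega$ and $\alpha=C/v$. This part contributes at most $C\omega^2/\sqrt v$.

The remaining part contributes at most
$$\mathbb E\{\eta+|\beta|+|W|;\ |h_\lambda-W|\le\eta\}.$$
Given $(Y,W)$, the pair $(h_\lambda,\beta)$ is Gaussian, and $h_\lambda$ has standard deviation $s_\lambda=(\sum_ja_j^2\theta_j^2)^{1/2}$. If $G_0$ is the standardized value of $h_\lambda$, then
$$\mathbb E\{|\beta|\mid G_0,Y,W\}\le C\sqrt b\,(1+|G_0|).$$
Since $(1+|y|)\phi(y)$ is bounded, the contribution is at most $C\omega\eta/s_\lambda$. Now $\rho\le\min\{s_\lambda,\sqrt b\}$ and $s_\lambda+\sqrt b\ge\Delta$, so $\rho\le2s_\lambda\sqrt b/\Delta$. Thus the contribution is at most $Cv^{-1/3}\omega^2$.

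It remains to replace $W$ by an $N(0,1/k)$ variable. By (1) and (19), for every real $w$,
$$0\le L(\operatorname{sign}(h_\lambda-w))-L^*\le C(b+w^2).$$
By Lemma 2(c), the replacement changes the error probability by at most
$$C\int(b+y^2/k)\,|f_k(y)-\phi(y)|\,dy\le Ck^{-1/2}\omega^2.$$
After the replacement, the error probability is $\mathcal L_{n,k}$. ■

**Proof of Corollary 4.** We have $\lambda\to0$, and hence $b\to0$ and $\kappa\to0$. Since there are infinitely many positive eigenvalues, $v\to\infty$, and (2) gives
$$\log(1+\sigma_1/\lambda)=o(\log(n/k)).$$
As $b\ge\Delta^2(1+\sigma_1/\lambda)^{-2}$, it follows that $\varepsilon=o(b)$. Thus the bound in Theorem 1 is $o(b+1/k)$.

Put
$$b'=b-\Delta^2\kappa^2=\sum_ja_j^2(1-\theta_j-\kappa)^2.$$
Then $\beta=\kappa(h-\gamma)+\beta'$, where $\beta'\sim N(0,b')$ is independent of $(h,Y)$. The noisy ridge decision is therefore $\operatorname{sign}(h-T)$, where $T$ is Gaussian, independent of $(h,Y)$, and
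$$\mathbb E\{T^2\}=\frac{b'+\gamma^2\kappa^2+1/k}{(1-\kappa)^2}.$$
The density $q$ of $h$ is bounded and Lipschitz, with $q(0)=2\pi_+\phi(\Delta+\gamma/\Delta)/\Delta$. By (1),
$$\mathcal L_{n,k}-L^*=\mathbb E\Big\{\int_0^T\tanh(s)\,q(s)\,ds\Big\}=\frac{q(0)}2\mathbb E\{T^2\}+O(\mathbb E\{|T|^3\}).$$

It remains to check that $b'+\gamma^2\kappa^2\ge cb$. This is clear for $\gamma\ne0$. Otherwise $m$ is not an eigenvector, so there are $i,j$ with $a_ia_j\ne0$ and $\sigma_i\ne\sigma_j$. Since
$$\frac{1-\theta_i}{1-\theta_j}\to\frac{\sigma_j}{\sigma_i}\ne1,$$
eventually one of $1-\theta_i$ and $1-\theta_j$ differs from $\kappa$ by at least $c\kappa$. Then $b'\ge c\kappa^2$, and hence $b'\ge cb$. ■

**Proof of Theorem 5.** Work in the eigenbasis of $\Sigma$. If $\iota=0$, choose and number the basis so that $a=\Delta e_1$. For $\xi=\tilde x$, put
$$\Lambda_r(\xi)=\log\int_{\langle\Sigma u,u\rangle\le r^2}e^{\langle\xi,u\rangle-|u|^2/2}\,du.$$
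If $\phi_d$ is the standard normal density on $\mathbb R^d$, then
$$\mathbb P\{X\in S_{x,r}\mid Y=\pm1\}=\phi_d(\xi\mp a)e^{\Lambda_r(\xi\mp a)}.$$
By Lemma 2(b), the $k$-NN decision is distributed as $\operatorname{sign}(h-\beta_R-W)$, where
$$\beta_r=\tfrac12\big(\Lambda_r(\xi+a)-\Lambda_r(\xi-a)\big).$$
Let $f$ be the density of $\tilde X$, and note that $f\ge c\phi_d$. For $r\le1$, the same formula gives
$$cf(\xi)r^de^{cr|\xi|}\le\mu(S_{x,r})\le Cf(\xi)r^de^{Cr|\xi|}.\tag{20}$$

Let $\psi(s)=\log\int_{|u|\le1}e^{su_1}du$ and $\chi(s)=\psi'(s)/s$. The function $\chi$ extends continuously to $[0,\infty)$, with values in $(0,1]$. We claim that, uniformly in $\xi$ and $r\le1$,
$$\partial_j\Lambda_r(\xi)=e^{O(r^2)}\,r^2\chi(r|\Sigma^{-1/2}\xi|)\,\xi_j/\sigma_j.\tag{21}$$
Without the factor $e^{-|u|^2/2}$ in the definition of $\Lambda_r$, this holds exactly, by the substitution $u=r\Sigma^{-1/2}u'$. After symmetrization in each coordinate, $\partial_j\Lambda_r$ is a ratio of two integrals whose integrands have constant sign. The omitted factor changes each integral by a factor $e^{O(r^2)}$, which proves (21).

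Let $y$ be the projection of $\tilde X$ on $a^\perp$, and put $\varrho=1+|y|$. The variables $y,h,U,W$ are independent, and $y$ is standard normal in dimension $d-1$. For $|h|\le1$ we have $f(\xi)\asymp e^{-|y|^2/2}$.

Put $l=\log(1/p)$ and $q(y)=p\varrho^de^{|y|^2/2}$. Let $s_*$ be the radius at which $q=1$, so that $s_*\sim\sqrt{2l}$. Polar coordinates and the identity $e^{-s_*^2/2}=p(1+s_*)^d$ give
$$A:=p^{4/d}\int_{|y|\le s_*}\varrho^{2\iota}e^{(4/d-1)|y|^2/2}\,dy\asymp A_d(p),\tag{22}$$
$$A':=\int_{|y|>s_*}\varrho^{2\iota-4}q(y)^{1/2}e^{-|y|^2/2}\,dy\asymp p\,s_*^{2d-7+2\iota}\le CA_d(p).$$

*Upper bound.* By (21), $|\beta_r|\le Cr^2(1+|\xi|)$ for $r\le1$. Put $r_1=c_2(1+|\xi|)^{-1/2}$, with $c_2\le1$ so small that $|\beta_r|\le1/2$ for $r\le r_1$. By (20),
$$\mu(S_{x,r_1})\ge cf(\xi)e^{c\sqrt{|\xi|}}.$$
Apply Markov's inequality to $U^2$ where $|\xi|\le\sqrt l$, and to $U$ elsewhere. This gives
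$$\mathbb P\{R>r_1\}\le Cp^{3/2}l^{d/2}+Cpe^{-cl^{1/4}}=o(A_d(p)).$$
Also $\mathbb P\{|W|>1/2\}\le C/k$.

Outside these two events, disagreement with the Bayes decision implies $|h|\le|\beta_R|+|W|\le1$. In that case (21) gives $|\beta_R|\le CR^2\varrho^\iota$, and (20) gives
$$(R\varrho)^de^{cR\varrho}\le Cq(y)U/p.$$
Hence $R\le\bar r$, where
$$(\bar r\varrho)^4=C\min\big\{(q(y)U/p)^{4/d},\ (1+q(y)U/p)^{1/2}\big\}.$$
The variable $h$ has a bounded density and is independent of $(\bar r,\varrho,W)$. The remaining part of (1) is therefore at most
$$\mathbb E\{|h|;\ |h|\le C\bar r^2\varrho^\iota+|W|\}\le C\,\mathbb E\{\bar r^4\varrho^{2\iota}+W^2\}\le C(A+A'+1/k).$$

*Lower bound.* Let $\mathcal C$ be the set of $y\in a^\perp$ with $C_1\le|y|\le s_*$, where $C_1$ is a large constant. If $\iota=1$, require in addition that $\langle\Sigma^{-1}a,y\rangle\ge c_3|y|$. For small $c_3>0$, this cone has positive solid angle in $a^\perp$, because $\Sigma^{-1}a$ is not parallel to $a$.

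By Lemma 2(a), the event $p/4\le U\le8p$ has probability at least $1/2$. Assume that it occurs, that $y\in\mathcal C$, and that $|h|\le1$. Put
$$r_y=(pe^{|y|^2/2})^{1/d}\le1/(1+s_*).$$
Then (20) gives $R\asymp r_y$. Thus $R$ is uniformly small and $R\varrho$ is bounded. In particular, the factor $\chi$ in (21) is bounded from below at all points within a bounded distance of $\xi$.

If $\iota=1$, integrating (21) from $\xi-a$ to $\xi+a$ gives $\beta_R\ge cr_y^2\varrho$, provided that $C_1$ is large and $p$ is small.

If $\iota=0$, then $\gamma\ne0$ and $\xi_1=(h-\gamma)/\Delta$. Since $\Lambda_R$ is even in its first coordinate,
$$\beta_R=\frac12\int_{|\xi_1-\Delta|}^{|\xi_1+\Delta|}\partial_1\Lambda_R(s,y)\,ds.$$
For $|h|\le\min\{1,|\gamma|/2\}$, (21) shows that this has the sign of $-\gamma$ and absolute value at least $cr_y^2$.

In both cases $\beta_R$ has a fixed sign, say positive; the other case is symmetric. By Lemma 2(c), $W\ge k^{-1/2}$ with probability at least $c$. The decision then differs from the Bayes decision whenever
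$$0<h<c\big(r_y^2\varrho^\iota+k^{-1/2}\big).$$
The density of $h$ is bounded from below on $[-1,1]$. Hence (1) gives
$$\mathbb E\{L(g_{n,k})\}-L^*\ge c\int_{\mathcal C}\Big(r_y^4\varrho^{2\iota}+\frac1k\Big)e^{-|y|^2/2}dy\ge c\Big(A+\frac1k\Big).$$
Now (22) completes the proof. ■

**Proof of Theorem 6.** We may again assume $v\ge1$. By Lemma 2(b), every bounded measurable function $F$ satisfies
$$\mathbb E\{(D_{n,k}(X)-F(X))^2\mid X,R\}=(\overline D(X,R)-F(X))^2+\frac{1-\overline D(X,R)^2}k.\tag{23}$$
Put $\delta=|\overline D(X,R)-D_\lambda(X)|$. The query $X$ is $2K^2$-regular, and $\rho^2\le b\le K^2$. Lemma 3 therefore gives
$$\|\delta\,\mathbb I_{\mathcal G}\|_2\le C\sqrt{b/v},\qquad \mathbb P\{\mathcal G^c\}\le C\varepsilon\le C/v.$$
The first assertion follows from (23) with $F=D_\lambda$.

By the Cameron–Martin formula, $D$ is obtained from $D_\lambda$ by replacing $H_a(t)$ with $H_a(\infty)=\sum_j(a_j\xi_j-a_j^2/2)$. As in (17),
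$$|D-D_\lambda|\le2\int e^{-H_a(t)}\nu(da)\int\big|e^{H_a(\infty)}-e^{H_a(t)}\big|\nu(da).$$
By (12), all the exponentials have bounded moments, and
$$\|H_a(\infty)-H_a(t)\|_q\le C_q\Big(\sum_ja_j^2(1-\theta_j)^2\Big)^{1/2}.$$
Hence $\|D(X)-D_\lambda(X)\|_2\le C\sqrt b$.

Finally, take $F=D$ in (23). Replacing $\overline D$ by $D_\lambda$ changes the right-hand side by at most
$$\delta^2+2\delta|D_\lambda-D|+2\delta/k.$$
The expectation of this quantity is at most $C(b+1/k)/\sqrt v$ on $\mathcal G$, and at most $C\varepsilon$ on its complement. ■
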